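\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,mathtools,amsmath,amsthm,amssymb,geometry,babel}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{notation}[thm]{Notation}
\newtheorem{rem}[thm]{Remark}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Reconstructing a Multi-group Curie-Weiss Model from Polls:\\ Statistical and Computational Limits at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
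\maketitle

\begin{abstract}
\noindent We determine how many polls are needed to reconstruct the probability measure of a Curie-Weiss model with $M$ interacting groups of $N$ voters, when each poll records on average $K$ votes per group. Up to a logarithm, $M^{2}N^{2}/(K^{2}\varepsilon^{2})$ polls are necessary and sufficient for total variation error $\varepsilon$, with no restriction on the regime or on the number of phases. The upper bound follows from a reverse data processing inequality for all Ising models of bounded width: observing each spin with probability $\rho$ preserves at least a fraction $c\rho^{2}$ of the Bhattacharyya distance between any two models. For estimators which return a model in polynomial time, the dependence on the population changes from $N^{2}/K^{2}$ to $N^{2}/K$ as soon as low temperature couplings are admitted. We attain the order $N^{2}/K$ with an explicit estimator based on an exact inversion formula, and we prove that its exponent cannot be improved unless $\mathsf{NP}=\mathsf{RP}$.
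\end{abstract}

\section{Introduction}

The Ising model and its mean-field version, the Curie-Weiss model, describe how pairwise interactions between binary variables produce collective order. When the variables are read as votes, the same models describe social influence \cite{BD}. In the multi-group Curie-Weiss model, the population is divided into $M$ groups and a coupling matrix $J$ specifies the influence within and between them. This model is used in sociology \cite{CG}, voting theory \cite{KT}, and community detection \cite{BRS}. Its high temperature behaviour is Gaussian. At low temperature there can be exponentially many phases, and their weights react to changes in $J$ of the order of the inverse population size.

Applications require that the model be inferred from data. Fedele, Vernia, and Contucci \cite{FVC} invert the large population formulae for the magnetisation and the susceptibility. Nguyen and Berg \cite{NB} and Fedele and Vernia \cite{FV} carry this approach to low temperature by clustering the observations into phases, and they validate it numerically. For independent groups, the maximum likelihood estimator is analysed in \cite{BMST}, a cheap approximation to it in \cite{BNT1}, and estimators which use only a subset of the votes in \cite{BNT2}. Our starting point is the article of Ballesteros, Franco Cordova, Guillen, and Toth \cite{BFGT}, which treats two interacting groups and complete observations. It gives an explicit estimator of $J$ at high temperature. At low temperature it estimates the limiting magnetisation, which determines neither $J$ nor the measure.

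For general Ising models and complete observations, the minimax rate in total variation is due to Devroye, Mehrabian, and Reddad \cite{DMR}, whose estimator is an exhaustive search. Daskalakis, Kandiros, and Yao \cite{DKY} give polynomial time guarantees, which are nearly optimal at high temperature but not in general. Goel, Kane, and Klivans \cite{GKK19} estimate the couplings when each spin is observed with probability $\rho$, with a sample bound that is exponential in $1/\rho$. On the negative side, it is hard to compute the parameters from the sufficient statistics alone \cite{BGS,Mon}, and it is cryptographically hard to learn to generate new samples \cite{RV}. Neither result bounds the sample size of an estimator which sees the observations and returns a coupling matrix.

Two questions run through \cite{BMST,BNT1,BNT2,BFGT}. How much is lost by observing only some of the voters, and how much is lost by avoiding the partition function? The present article answers both for interacting groups in all regimes. Let each group have $N$ members, of whom a poll reaches $K$ on average. Let the absolute row sums of $J$ be at most $b$, so that low temperature couplings are admitted exactly when $b>1$. For $K$ a positive power of $N$ and a small fixed accuracy, the number of polls required is as follows, up to powers of $M$ and factors $N^{o(1)}$.
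\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
 & $b\leq1$ & $b>1$\\
\hline\hline
Arbitrary estimators & $N^{2}/K^{2}$ & $N^{2}/K^{2}$\\
\hline
Polynomial time estimators & $N^{2}/K^{2}$ & $N^{2}/K$, unless $\mathsf{NP}=\mathsf{RP}$\\
\hline
\end{tabular}
\end{center}
Thus an optimal estimator needs to see about $N^{2}$ \emph{pairs} of votes cast in the same election, whereas at low temperature a tractable estimator needs to see about $N^{2}$ \emph{votes}. The first row rests on an inequality, Theorem \ref{thm:reverse}, which makes no use of the group structure and holds for every Ising model of bounded width. The upper bound in the last entry comes from an exact formula for $J$, whose first term is essentially the estimator of \cite{BFGT}.

The results have two limitations:
\begin{enumerate}
\item Except in Theorem \ref{thm:reverse}, the groups are of equal size. The explicit estimator needs $K$ to be at least logarithmic in $MN$, and we do not claim that its dependence on $M$ is optimal.
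\item The computational lower bound concerns estimators which return an Ising model. In its proof, $M$ grows like a small power of $N$. Some growth is needed, because the partition function can be written as a sum of $(N+1)^{M}$ terms.
\end{enumerate}

Section \ref{sec:model} defines the model and Section \ref{sec:sampling} the polls. The two estimators are introduced in Section \ref{sec:estimation}. The results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. The Appendix collects the standard inequalities we use.

\section{\label{sec:model}The Curie-Weiss Model}

There are $M\geq1$ groups of $N\geq2$ voters each. Voter $i$ of group $\lambda$ casts the vote $X_{\lambda,i}\in\{-1,1\}$. The voting margins are $S_{\lambda}\coloneqq\sum_{i}X_{\lambda,i}$, and $m\coloneqq(S_{1},\ldots,S_{M})^{T}/N$.

\begin{notation}
Inequalities between symmetric matrices refer to the positive semi-definite order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{F}$ for the Frobenius norm, and $\|\cdot\|_{q}$ for the $L^{q}$ norm of a random variable. A number $b>0$ is fixed throughout. The positive constants $c,C$ depend only on $b$ and may change from line to line.
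\end{notation}

\begin{defn}
For a symmetric matrix $J\in\IR^{M\times M}$, the multi-group Curie-Weiss measure is
\[
\IP_{J}(x)\coloneqq Z_{J}^{-1}\exp\Big(\frac{N}{2}\,m(x)^{T}J\,m(x)\Big),\qquad x\in\{-1,1\}^{MN}.
\]
Let $\mathcal{K}_{b}$ be the polytope of symmetric matrices with $\max_{\lambda}\sum_{\mu}|J_{\lambda,\mu}|\leq b$. The unknown coupling matrix belongs to $\mathcal{J}_{b}\coloneqq\{J\in\mathcal{K}_{b}\mid J>0\}$.
\end{defn}

As in \cite{BFGT}, high temperature means $J<I$, and low temperature means that $J\leq I$ fails. The set $\mathcal{J}_{b}$ contains low temperature matrices if and only if $b>1$.

\begin{defn}
Let $f(x)=f_{0}+a^{T}x+\frac{1}{2}x^{T}Wx$, where $W\in\IR^{d\times d}$ is symmetric with zero diagonal. The \emph{width} of $f$ is $\max_{i}(|a_{i}|+\sum_{j}|W_{i,j}|)$. An \emph{Ising model} is a probability measure on $\{-1,1\}^{d}$ proportional to $e^{f}$ for such an $f$, and its width is that of $f$. We always regard $f$ as a multilinear polynomial on $\IR^{d}$, so that $\nabla f(x)=a+Wx$.
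\end{defn}

For $J\in\mathcal{K}_{b}$, the measure $\IP_{J}$ is an Ising model of width at most $b$. Its matrix $W$ has the entry $J_{\lambda,\mu}/N$ for any two distinct voters from the groups $\lambda$ and $\mu$. The linear map $J\mapsto W$ satisfies
\begin{equation}
\tfrac{1}{2}\|J\|_{F}^{2}\leq\|W\|_{F}^{2}\leq\|J\|_{F}^{2}.\label{eq:JW}
\end{equation}
We compare measures by the total variation distance $\TV$ and the Bhattacharyya distance
\[
B(P,Q)\coloneqq-\ln\sum_{x}\sqrt{P(x)Q(x)}.
\]
The Cauchy-Schwarz inequality gives $\TV^{2}\leq1-e^{-2B}\leq2B$.

\section{\label{sec:sampling}Sampling}

\begin{defn}
Let $X$ have distribution $P$ on $\{-1,1\}^{d}$ and let $\rho\in(0,1]$. Let $\xi_{1},\ldots,\xi_{d}$ be Bernoulli variables of mean $\rho$, independent of each other and of $X$. The vector $Y$ with $Y_{i}\coloneqq\xi_{i}X_{i}/\rho$ is called a \emph{poll}, and its distribution is denoted by $P^{\rho}$.
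\end{defn}

A poll records who was asked and how they voted. The factor $1/\rho$ ensures that $\IE[f(Y)\mid X]=f(X)$ for every multilinear $f$. In the Curie-Weiss model we take $\rho=K/N$ for a known $K\in\{1,\ldots,N\}$, and we observe $n$ independent polls with distribution $\IP_{J}^{\rho}$. Complete observations correspond to $K=N$.

\begin{defn}
\label{def:statistics}For $0\leq k\leq N$, let $U_{\lambda,k}(Y)$ be the average of $\prod_{i\in D}Y_{\lambda,i}$ over all sets $D\subset\{1,\ldots,N\}$ of size $k$. For a polynomial $F(p)$ in $p\in\IR^{M}$ of degree at most $N$, let $F^{*}(Y)$ be obtained by replacing each monomial $\prod_{\lambda}p_{\lambda}^{k_{\lambda}}$ with $\prod_{\lambda}U_{\lambda,k_{\lambda}}(Y)$. For odd $L<N$, set
\[
a_{L}(t)\coloneqq t+\frac{t^{3}}{3}+\cdots+\frac{t^{L}}{L},\qquad\mathsf{A}(p)\coloneqq\big(a_{L}(p_{\lambda})p_{\mu}\big)_{\lambda,\mu},\qquad\mathsf{H}(p)\coloneqq pp^{T}+\frac{1}{N}\diag(1-p_{\lambda}^{2}).
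\]
The statistics $\hat{A}$ and $\hat{H}$ are the averages of $\mathsf{A}^{*}(Y)$ and $\mathsf{H}^{*}(Y)$ over the $n$ polls.
\end{defn}

The matrix $\mathsf{H}^{*}$ is the multilinear polynomial which agrees with $mm^{T}$ on $\{-1,1\}^{MN}$. Hence $\hat{H}$ is an unbiased estimator of
\[
H\coloneqq\IE_{J}\,mm^{T}.
\]
The role of $\hat{A}$ is explained by the next proposition. Its first statement is the classical Hubbard-Stratonovich representation.

\begin{prop}
\label{prop:inversion}Let $J>0$ and let $X$ have distribution $\IP_{J}$. Set $h\coloneqq Jm+g$, where $g\sim\mathcal{N}(0,J/N)$ is independent of $X$, and set $p_{\lambda}\coloneqq\tanh h_{\lambda}$.
\begin{enumerate}
\item The density of $h$ is proportional to $\exp(-\frac{N}{2}h^{T}J^{-1}h)\prod_{\lambda}\cosh^{N}h_{\lambda}$. Given $h$, the votes are independent and those of group $\lambda$ have mean $p_{\lambda}$.
\item We have $H=\IE\,\mathsf{H}(p)$ and $JH=\big(\IE\,\artanh(p_{\lambda})\,p_{\mu}\big)_{\lambda,\mu}$.
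\end{enumerate}
\end{prop}

See Section \ref{subsec:inversion} for the proof. The last identity is linear in $J$, and it is exact for every $N$ and at every temperature.

\section{\label{sec:estimation}Estimation of $J$}

The first estimator maximises the likelihood after the sufficient statistic has been replaced with an unbiased estimate. This is a common device for missing data; see, e.g., \cite{LW}.

\begin{defn}
\label{def:ML}The \emph{likelihood estimator} $\hat{J}^{\mathrm{L}}$ is any matrix in $\mathcal{K}_{b}$ at which the concave function
\[
\ell(J')\coloneqq\frac{N}{2}\tr(J'\hat{H})-\ln Z_{J'}
\]
is within $1/n$ of its maximum over $\mathcal{K}_{b}$.
\end{defn}

The second estimator involves no partition function and no decision about the regime.

\begin{defn}
\label{def:explicit}Let $\eta\geq0$. If $\hat{H}>0$, the \emph{explicit estimator} $\hat{J}$ is the unique, necessarily symmetric, solution of the linear equation
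\[
\hat{J}\hat{H}+\hat{H}\hat{J}=\hat{A}+\hat{A}^{T}-2\eta I.
\]
Otherwise, we set $\hat{J}\coloneqq0$.
\end{defn}

\begin{rem}
The value $U_{\lambda,k}(Y)$ depends only on the numbers of positive and negative votes polled in group $\lambda$. From these counts, $\hat{J}$ is obtained in $n\cdot\mathrm{poly}(M,L)$ arithmetic operations. For $K=N$, $L=1$, and $\eta=0$, we have $\hat{A}=\hat{H}-\diag(1-\hat{H}_{\lambda,\lambda})/(N-1)$. Replacing the subtracted matrix by its high temperature approximation $I/N$ gives $I-(N\hat{H})^{-1}$, the estimator of \cite{BFGT}. The higher terms of $a_{L}$ remove the bias at low temperature. The term $-2\eta I$ will ensure $\hat{J}\leq J$, so that a phase which is absent from the sample cannot dominate the fitted model.
\end{rem}

\section{\label{sec:results}Theoretical Results}

Our first result bounds the information lost by polling. It holds in any dimension, at any temperature, and with external fields.

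\begin{thm}
\label{thm:reverse}There is a $\tau\in(0,1/2]$, depending only on $b$, with the following property. Let $P$ and $Q$ be Ising models on $\{-1,1\}^{d}$ of width at most $b$, let $\rho\in(0,1]$, and set $t\coloneqq\tau\rho^{2}$.
\begin{enumerate}
\item If $f$ is the multilinear polynomial $\ln(Q/P)$ and $Y\sim P^{\rho}$, then $\IE\,e^{tf(Y)}\leq e^{-tB(P,Q)/2}$.
\item We have
\[
\frac{\tau}{2}\,\rho^{2}B(P,Q)\leq B(P^{\rho},Q^{\rho})\leq B(P,Q).
\]
\end{enumerate}
\end{thm}

See Section \ref{subsec:reverse} for the proof. The order $\rho^{2}$ is optimal: for two spins without fields, $1-e^{-B(P^{\rho},Q^{\rho})}=\rho^{2}(1-e^{-B(P,Q)})$. The number of observations needed to distinguish two measures is of order $\max\{1,1/B\}$. So $C\rho^{-2}$ polls are worth at least one complete election in any test between two given models, for instance between independent and dependent groups. The reverse data processing inequalities of \cite{PJL} are of a different kind, since there the channel is chosen to suit the pair of measures.

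\begin{defn}
An estimator \emph{reconstructs the model with accuracy $\varepsilon$} if, for every $J\in\mathcal{J}_{b}$, with probability at least $3/4$ it returns a measure within total variation distance $\varepsilon$ of $\IP_{J}$. A \emph{polynomial time estimator} is a randomised algorithm which runs in time polynomial in $MNn$ and returns the rational coefficients of an Ising model on $\{-1,1\}^{MN}$, of any width.
\end{defn}

\begin{thm}
\label{thm:statistical}Let $1\leq K\leq N$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $J\in\mathcal{J}_{b}$ and
\[
n\geq C\,\frac{M^{2}N^{2}}{K^{2}\varepsilon^{2}}\ln\frac{MN}{\varepsilon},
\]
then, with probability at least $7/8$, we have $\TV(\IP_{\hat{J}^{\mathrm{L}}},\IP_{J})\leq\varepsilon$ and $\|\hat{J}^{\mathrm{L}}-J\|_{F}\leq\varepsilon$.
\item If $\varepsilon\leq c$ and $n\leq cM^{2}N^{2}/(K^{2}\varepsilon^{2})$, no estimator reconstructs the model with accuracy $\varepsilon$.
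\item If $b\leq1$, then $\hat{J}^{\mathrm{L}}$ can be computed in polynomial time with probability at least $7/8$.
\end{enumerate}
\end{thm}

See Section \ref{subsec:statistical} for the proof. In particular, the whole coupling matrix can be estimated at low temperature and at critical points. For $K=N$, the total variation bound follows, without the logarithm, from the Vapnik-Chervonenkis argument of \cite{DMR}. That argument does not apply directly to polls, whose likelihood is a sum over the unobserved votes.

The next two theorems describe what is possible in polynomial time when $b>1$.

\begin{thm}
\label{thm:explicit}There are constants $C_{1},C_{2}$, depending only on $b$, for which the following holds. Let $\varepsilon\in(0,1)$ and $\eta\coloneqq\varepsilon/(2MN)$. Let $L$ be the least odd integer above $C_{1}\ln(MN/\varepsilon)$, and assume $K\geq C_{2}L$. If $J\in\mathcal{J}_{b}$ and
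\[
n\geq C\,\frac{M^{4}N^{2}}{K\varepsilon^{2}},
\]
then, with probability at least $3/4$, we have $\TV(\IP_{\hat{J}},\IP_{J})\leq\varepsilon$ and $\|\hat{J}-J\|\leq C\varepsilon/M$. If in addition $J\leq(1-\delta)I$ for some $\delta>0$, then $n\geq C\delta^{-2}M^{4}N^{2}/(K^{2}\varepsilon^{2})$ suffices for the same estimator.
\end{thm}

\begin{thm}
\label{thm:hard}There is an absolute constant $\varepsilon_{0}>0$ for which the following holds. Fix $b>1$, $a\in\IN$, and rational numbers $\kappa\in[0,1]$ and $\gamma\in(0,1]$. Let $K=\lceil N^{\kappa}\rceil$. Suppose that, for all $M$ and all $N\geq(2M)^{a}$, a polynomial time estimator reconstructs the model with accuracy $\varepsilon_{0}$ from
\[
n=\big\lceil(2M)^{a}N^{2-\kappa-\gamma}\big\rceil
\]
polls. Then $\mathsf{NP}=\mathsf{RP}$.
\end{thm}

See Sections \ref{subsec:explicit} and \ref{subsec:hard} for the proofs. Theorems \ref{thm:statistical}--\ref{thm:hard} establish the table in the Introduction. The gap is largest for complete observations, where the exponent of $N$ is $0$ for arbitrary estimators and $1$ for polynomial time estimators.

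\section{\label{sec:proofs}Proofs of the Results from Section \ref{sec:results}}

\subsection{\label{subsec:reverse}Proof of Theorem \ref{thm:reverse}}

The noise which polling adds to $f$ is governed by $|\nabla f|^{2}$ and $\|W\|_{F}^{2}$. We show that the distance between the two models controls both quantities. The first step writes an Ising model as a mixture of uniform measures on subcubes. Related decompositions appear in \cite{BB,DDDK}.

\begin{lem}
\label{lem:subcube}Let $X$ follow an Ising model of width at most $b$, and set $\theta\coloneqq e^{-4(2b+\sqrt{b})}$. There is a random set $D\subset\{1,\ldots,d\}$ such that $X_{D}$ is uniformly distributed given $(D,X_{D^{c}})$, and $\IP(i,j\in D\mid X)\geq\theta$ for all $i,j$, equal or not.
\end{lem}

\begin{proof}
Let $a,W$ be the coefficients of the model, and let $V\coloneqq W+bI\geq0$. With an independent standard normal vector $g$, set $u\coloneqq V^{1/2}X+g$ and $h\coloneqq a+V^{1/2}u$. The joint density of $(X,u)$ is proportional to $\exp(h^{T}x-|u|^{2}/2)$. So, given $u$, the spins are independent with probabilities $e^{h_{i}x_{i}}/(2\cosh h_{i})$.

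Given $(X,u)$, put each $i$ into $D$ independently with probability $e^{-|h_{i}|-h_{i}X_{i}}$. Then $\IP(X_{i}=x_{i},\,i\in D\mid u)$ does not depend on $x_{i}$, which proves the first claim. Since $\IE[|h_{i}|\mid X]\leq2b+\sqrt{b}$, Jensen's inequality gives
\[
\IP(i,j\in D\mid X)\geq\IE\big[e^{-2|h_{i}|-2|h_{j}|}\mid X\big]\geq\theta.\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:gradient}Let $P,Q$ have width at most $b$, and write $f=\ln(Q/P)=f_{0}+a^{T}x+\frac{1}{2}x^{T}Wx$. For some $c_{0}>0$ depending only on $b$,
\begin{gather}
B(P,Q)\geq\frac{\theta}{16}\|W\|_{F}^{2},\label{eq:frobenius}\\
\sum_{x}\sqrt{P(x)Q(x)}\;e^{c_{0}|\nabla f(x)|^{2}}\leq1.\label{eq:gradient}
\end{gather}
\end{lem}

\begin{proof}
The function $\psi(s)\coloneqq\ln\IE_{P}e^{sf}$ vanishes at $0$ and $1$, and $\psi(1/2)=-B(P,Q)$. For $s\in[0,1]$, $\psi''(s)$ is the variance of $f$ under the model proportional to $P^{1-s}Q^{s}$, which has width at most $b$. Apply Lemma \ref{lem:subcube} to this model. The variance of $f$ given $(D,X_{D^{c}})$ is at least $\frac{1}{2}\sum_{i,j\in D}W_{i,j}^{2}$. Hence $\psi''\geq\theta\|W\|_{F}^{2}/2$, and (\ref{eq:frobenius}) follows.

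Next, let $g(x)=g_{0}+v^{T}x+\frac{1}{2}x^{T}Vx$ have width at most $2b$, and let $\IE_{0}$ be the expectation under the uniform measure. We claim that, for some $s>0$ depending only on $b$,
\begin{equation}
\IE_{0}\,e^{s|\nabla g|^{2}}\leq\IE_{0}\cosh(g/2).\label{eq:uniform}
\end{equation}
The right hand side is at least $e^{B'}$, where
\[
B'\coloneqq\tfrac{1}{2}\ln\IE_{0}e^{g/2}+\tfrac{1}{2}\ln\IE_{0}e^{-g/2}.
\]
This number is the Bhattacharyya distance between the models proportional to $e^{\pm g/2}$. So (\ref{eq:frobenius}) gives $B'\geq\theta\|V\|_{F}^{2}/16$. Let $r\coloneqq\min\{1/4,1/(2b)\}$. The product measures with means $\pm rv$ have relative entropy at most $r^{2}|v|^{2}$ with respect to the uniform measure. The Gibbs variational principle therefore gives
\[
2B'\geq\tfrac{1}{2}g(rv)-\tfrac{1}{2}g(-rv)-2r^{2}|v|^{2}\geq\tfrac{r}{2}|v|^{2}.
\]
Thus $B'\geq c(|v|^{2}+\|V\|_{F}^{2})=c\,\IE_{0}|\nabla g|^{2}$. As $\|V\|\leq2b$, Lemma \ref{lem:selfbounding} yields (\ref{eq:uniform}).

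Finally, let $X$ follow the model proportional to $\sqrt{PQ}$, and take $D$ from Lemma \ref{lem:subcube}. Given $(D,X_{D^{c}})$, the polynomial $f$ has width at most $2b$ as a function of $X_{D}$. Applying (\ref{eq:uniform}) and averaging gives the second inequality in
\[
\IE\,e^{s\theta|\nabla f(X)|^{2}}\leq\IE\exp\Big(s\sum_{i\in D}(\partial_{i}f(X))^{2}\Big)\leq\IE\cosh(f(X)/2).
\]
The first is Jensen's inequality given $X$. Since $\sqrt{PQ}\cosh(f/2)=(P+Q)/2$, multiplication by $\sum\sqrt{PQ}$ proves (\ref{eq:gradient}) with $c_{0}=s\theta$.
\end{proof}

\subsubsection{Statement 1}

Set $\tau\coloneqq\min\{1/2,\,1/(32b),\,c_{0}/2,\,\theta/512\}$. We first condition on $X=x$ and derive a bound of sparse Hanson-Wright type (cf.\ \cite{Zhou}). The variables $\zeta_{i}\coloneqq(\xi_{i}-\rho)x_{i}$ are independent and centred, with $|\zeta_{i}|\leq1$ and variance at most $\rho$. Hence $\IE e^{u\zeta_{i}}\leq e^{\rho u^{2}}$ for $|u|\leq1$. As $Y=x+\zeta/\rho$,
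\[
t\big(f(Y)-f(x)\big)=\tau\rho\,\nabla f(x)^{T}\zeta+\frac{\tau}{2}\zeta^{T}W\zeta.
\]
All coordinates of $\nabla f(x)$ and of $W\zeta$ are bounded by $2b$ in absolute value. Therefore,
\[
\IE\,e^{2\tau\rho\nabla f(x)^{T}\zeta}\leq e^{4\tau^{2}\rho^{3}|\nabla f(x)|^{2}}.
\]
Let $\zeta'$ be an independent copy of $\zeta$. By Theorem \ref{thm:decoupling} and Lemma \ref{lem:selfbounding},
\[
\IE\,e^{\tau\zeta^{T}W\zeta}\leq\IE\,e^{4\tau\zeta'^{T}W\zeta}\leq\IE\,e^{16\tau^{2}\rho|W\zeta|^{2}}\leq e^{32\tau^{2}\rho^{2}\|W\|_{F}^{2}}.
\]
We combine these two bounds by the Cauchy-Schwarz inequality and average over $x$:
\begin{equation}
\IE\,e^{tf(Y)}\leq e^{16\tau t\|W\|_{F}^{2}}\;\IE_{P}\,e^{tf+2\tau t|\nabla f|^{2}}.\label{eq:twofactors}
\end{equation}
Write $B=B(P,Q)$. By (\ref{eq:frobenius}), the first factor is at most $e^{tB/2}$. Since $2t\leq1$, Jensen's inequality, the Cauchy-Schwarz inequality, and (\ref{eq:gradient}) bound the second factor by
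\[
\Big(\sum\sqrt{PQ}\,e^{\tau|\nabla f|^{2}}\Big)^{2t}\leq\Big(\sum\sqrt{PQ}\Big)^{t}\Big(\sum\sqrt{PQ}\,e^{2\tau|\nabla f|^{2}}\Big)^{t}\leq e^{-tB}.
\]
Inserting both bounds into (\ref{eq:twofactors}) proves the statement.

\subsubsection{Statement 2}

By the Cauchy-Schwarz inequality and Statement 1, applied to $(P,Q)$ and to $(Q,P)$,
\[
\sum_{y}\sqrt{P^{\rho}(y)Q^{\rho}(y)}\leq\big(\IE_{P^{\rho}}e^{tf}\big)^{1/2}\big(\IE_{Q^{\rho}}e^{-tf}\big)^{1/2}\leq e^{-tB(P,Q)/2}.
\]
This is the lower bound. The upper bound is the usual data processing inequality.

\subsection{\label{subsec:statistical}Proof of Theorem \ref{thm:statistical}}

\subsubsection{Statement 1}

Let $\delta\coloneqq1/(16nM^{2}N^{3})$. The entries of $\hat{H}$ are bounded by $\rho^{-2}\leq N^{2}$. So changing each entry of $J'$ by at most $\delta$ changes $\ell(J')$, and every value $\ln\IP_{J'}(x)$, by at most $1/(16n)$. Choose a set $\mathcal{G}\subset\mathcal{K}_{b}$ which is $\delta$-dense in the entrywise maximum norm and satisfies $\ln|\mathcal{G}|\leq CM^{2}\ln(nMN)$. Let $J_{0},J_{1}\in\mathcal{G}$ be nearest to $J$ and $\hat{J}^{\mathrm{L}}$, respectively. Then $\ell(J_{1})\geq\ell(J_{0})-2/n$.

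At a cost of $1/16$ in probability, we may assume that the polls come from $\IP_{J_{0}}$. For fixed $J'\in\mathcal{G}$, the quantity $n(\ell(J')-\ell(J_{0}))$ is the sum of $f(Y)$ over the polls, where $f=\ln(\IP_{J'}/\IP_{J_{0}})$. By Theorem \ref{thm:reverse} and Markov's inequality, it is at least $-2$ with probability at most $\exp(1-ntB(\IP_{J_{0}},\IP_{J'})/2)$. A union bound shows that, with probability at least $15/16$,
\[
B(\IP_{J_{0}},\IP_{J_{1}})\leq\frac{CM^{2}\ln(nMN)}{n\rho^{2}}.
\]
As $\rho\geq1/N$, a large enough constant in the condition on $n$ makes this bound an arbitrarily small multiple of $\varepsilon^{2}$. The two claims follow from $\TV^{2}\leq2B$, from (\ref{eq:JW}) and (\ref{eq:frobenius}), and from the triangle inequality.

\subsubsection{Statement 2}

We adapt the packing argument of \cite{DMR}. By Hoeffding's inequality and a net of the unit sphere, at least half of the symmetric $M\times M$ sign matrices $E$ satisfy $\|E\|\leq C_{0}\sqrt{M}$, where $C_{0}$ is an absolute constant. This set is invariant under $E\mapsto-E$. A greedy choice gives $k\geq\max\{2,e^{cM^{2}}\}$ of its members with pairwise Frobenius distances at least $M/2$. For these, set
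\[
J_{E}\coloneqq\frac{s}{M}\big(E+2C_{0}\sqrt{M}\,I\big),\qquad g_{E}\coloneqq\frac{N}{2}m^{T}J_{E}m-\frac{1}{2}\tr J_{E}.
\]
For small $s>0$, we have $J_{E}\in\mathcal{J}_{b}$ and $\|J_{E}\|_{F}\leq Cs$.

Under the uniform measure $\IP_{0}$, the polynomial $g_{E}$ is centred and of degree two. By (\ref{eq:JW}) and Theorem \ref{thm:bonami}, $\|g_{E}\|_{q}\leq Cqs$ for $q\geq2$. Summing the exponential series gives
\begin{equation}
\|\IP_{J_{E}}/\IP_{0}-1-g_{E}\|_{2}\leq Cs^{2}.\label{eq:expansion}
\end{equation}
Theorem \ref{thm:bonami} and H\"older's inequality also give $\|g_{E}-g_{E'}\|_{1}\geq\|g_{E}-g_{E'}\|_{2}/9\geq cs$ for $E\neq E'$. So, for $\varepsilon\leq c$ and $s$ a large constant times $\varepsilon$, the $k$ measures are more than $2\varepsilon$ apart in total variation.

Single votes have mean zero. Parseval's identity and (\ref{eq:expansion}) therefore bound the $\chi^{2}$ divergence of one poll by
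\[
\chi^{2}(\IP_{J_{E}}^{\rho}\,\|\,\IP_{0}^{\rho})=\sum_{|D|\geq2}\rho^{|D|}\Big(\IE_{J_{E}}\prod_{i\in D}X_{i}\Big)^{2}\leq\rho^{2}\chi^{2}(\IP_{J_{E}}\,\|\,\IP_{0})\leq C\rho^{2}\varepsilon^{2},
\]
where $D$ runs over sets of voters. For $n\leq cM^{2}/(\rho\varepsilon)^{2}$, the divergence of $n$ polls is at most $e^{Cn\rho^{2}\varepsilon^{2}}-1\leq k^{1/100}-1\leq k/100$.

The $k$ events that a given estimator comes within $\varepsilon$ of $\IP_{J_{E}}$ are disjoint. Let $\pi_{E}$ be their probabilities when the polls come from $\IP_{0}$. By the Cauchy-Schwarz inequality, the average probability of success is at most
\[
\frac{1}{k}\sum_{E}\Big(\pi_{E}+\sqrt{\pi_{E}k/100}\Big)\leq\frac{1}{k}+\frac{1}{10}<\frac{3}{4}.
\]

\subsubsection{Statement 3}

With $\delta$ as in the proof of Statement 1, replacing $\mathcal{K}_{b}$ by $(1-\delta)\mathcal{K}_{b}$ lowers the maximum of $\ell$ by at most $1/(16n)$. The models in the smaller polytope have width at most $1-\delta$. By path coupling \cite[Chapter 14]{LP}, Glauber dynamics samples from each of them with error $\varepsilon'$ in $O(MN\delta^{-1}\ln(MN/\varepsilon'))$ steps. This provides polynomially bounded estimates, with negligible bias, of the gradient $\frac{N}{2}(\hat{H}-\IE_{J'}mm^{T})$.

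Projected stochastic gradient ascent with averaging has expected error $O(RG/\sqrt{k})$ after $k$ steps, where $R$ is the diameter of the domain and $G$ bounds the gradient estimates \cite{NJLS}. Each projection is a convex quadratic programme of polynomial size. So the expected error falls below $1/(16n)$ in polynomial time, and Markov's inequality completes the proof.

\subsection{\label{subsec:inversion}Proof of Proposition \ref{prop:inversion}}

The joint density of $(X,h)$ is proportional to
\[
\exp\Big(\frac{N}{2}m^{T}Jm-\frac{N}{2}(h-Jm)^{T}J^{-1}(h-Jm)\Big)=\exp\Big(\sum_{\lambda}h_{\lambda}S_{\lambda}-\frac{N}{2}h^{T}J^{-1}h\Big).
\]
This proves the first statement, and hence $\IE[mm^{T}\mid h]=\mathsf{H}(p)$. Conditioning on $X$ gives $\IE\,hm^{T}=JH$, while conditioning on $h$ gives $\IE\,hm^{T}=\IE\,hp^{T}$.

\subsection{\label{subsec:explicit}Proof of Theorem \ref{thm:explicit}}

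\subsubsection{A Deterministic Bound}

Let $R\coloneqq\hat{A}-J\hat{H}$, and suppose that
\begin{equation}
\|R\|\leq\eta\qquad\text{and}\qquad\hat{H}\geq H/2.\label{eq:good}
\end{equation}
The error $\Delta\coloneqq J-\hat{J}$ solves $\Delta\hat{H}+\hat{H}\Delta=\Gamma$, where $\Gamma\coloneqq2\eta I-R-R^{T}$ satisfies $0\leq\Gamma\leq4\eta I$. Since $\Delta=\int_{0}^{\infty}e^{-s\hat{H}}\Gamma e^{-s\hat{H}}\,\mathrm{d}s$, we obtain
\[
0\leq\Delta\leq2\eta\hat{H}^{-1}\leq4\eta H^{-1}.
\]
So $u\coloneqq\frac{N}{2}m^{T}\Delta m$ is non-negative for every configuration, and $\IE_{J}u\leq2\eta MN=\varepsilon$. It follows that $\IP_{\hat{J}}=\IP_{J}e^{-u}/\IE_{J}e^{-u}\geq\IP_{J}e^{-u}$, and therefore
\[
\TV(\IP_{\hat{J}},\IP_{J})\leq\IE_{J}(1-e^{-u})\leq\varepsilon.
\]
The bound $\|\Delta\|\leq C\varepsilon/M$ follows from (\ref{eq:Hlower}) below. It remains to show that each condition in (\ref{eq:good}) fails with probability at most $1/8$.

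\subsubsection{Moment Bounds}

We use $h=Jm+g$ and $p$ from Proposition \ref{prop:inversion}. We have $|(Jm)_{\lambda}|\leq b$, and $g_{\lambda}$ is normal with variance at most $b/N$. Thus $w_{\lambda}\coloneqq(1-|p_{\lambda}|)^{-1}\leq e^{2|h_{\lambda}|}$ satisfies
\begin{equation}
\IE\,w_{\lambda}^{j}\leq2e^{2jb+2j^{2}b/N}\leq C^{j},\qquad1\leq j\leq2N.\label{eq:w}
\end{equation}
In particular, $\IE(1-p_{\lambda}^{2})\geq1/\IE w_{\lambda}\geq c$, and so
\begin{equation}
H\geq\IE\,pp^{T}+\frac{c}{N}I.\label{eq:Hlower}
\end{equation}
Next, $h-Jp=g+J(m-p)$ and $\|m_{\mu}-p_{\mu}\|_{4}\leq C/\sqrt{N}$. Moreover, $|h_{\lambda}-a_{L}(p_{\lambda})|\leq|h_{\lambda}||p_{\lambda}|^{L}$ and $\IP(|h_{\lambda}|>b+1)\leq2e^{-N/(2b)}$. As $L<N$, these facts give
\begin{equation}
\|h_{\lambda}-(Jp)_{\lambda}\|_{4}\leq C/\sqrt{N},\qquad\|h_{\lambda}-a_{L}(p_{\lambda})\|_{4}\leq Ce^{-cL}.\label{eq:residual}
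\end{equation}
Set $s\coloneqq\max_{\lambda}\|p_{\lambda}\|_{4}^{2}\leq1$. If $J\leq(1-\delta)I$, the negative logarithm of the density of $h$ is even and has Hessian at least $N(J^{-1}-I)\geq\delta NI$. In this case, Theorem \ref{thm:BL} gives $s\leq2/(\delta N)$.

We also need the second moment of $F^{*}(Y)$. Given $h$, the variables $\bar{Y}_{\lambda,i}\coloneqq Y_{\lambda,i}-p_{\lambda}$ are independent and centred, with variance at most $1/\rho$. Expanding the products gives Hoeffding's decomposition $U_{\lambda,k}(Y)=\sum_{j}\binom{k}{j}p_{\lambda}^{k-j}U_{\lambda,j}(\bar{Y})$. With the Taylor coefficients $F_{\alpha}\coloneqq\partial^{\alpha}F/\alpha!$, this means
\[
F^{*}(Y)=\sum_{\alpha}F_{\alpha}(p)\prod_{\lambda}U_{\lambda,\alpha_{\lambda}}(\bar{Y}).
\]
The terms are orthogonal given $h$, and $\IE[U_{\lambda,j}(\bar{Y})^{2}\mid h]\leq\rho^{-j}\binom{N}{j}^{-1}\leq(j/K)^{j}$. Hence $\IE[F^{*}(Y)\mid h]=F(p)$ and, writing $|\alpha|$ for the order of $\alpha$,
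\begin{equation}
\IE[F^{*}(Y)^{2}\mid h]\leq F(p)^{2}+\sum_{j\geq1}\Big(\frac{j}{K}\Big)^{j}\sum_{|\alpha|=j}F_{\alpha}(p)^{2}.\label{eq:hoeffding}
\end{equation}

\subsubsection{The Condition $\|R\|\leq\eta$}

The entry $R_{\lambda,\mu}$ is the sample mean of $F^{*}(Y)$, where
\[
F(p)\coloneqq G(p)p_{\mu}-\frac{J_{\lambda,\mu}}{N}(1-p_{\mu}^{2}),\qquad G(p)\coloneqq a_{L}(p_{\lambda})-(Jp)_{\lambda}.
\]
Proposition \ref{prop:inversion} and (\ref{eq:residual}) give $|\IE F(p)|\leq Ce^{-cL}$. For large $C_{1}$, they also give $\|G(p)\|_{4}\leq C/\sqrt{N}$. For $j\geq1$, the $j$-th Taylor coefficient of $a_{L}$ at $p_{\lambda}$ is bounded by that of $\artanh$ at $|p_{\lambda}|$, and hence by $w_{\lambda}^{j}$. Therefore,
\[
|F|\leq|Gp_{\mu}|+\frac{b}{N},\qquad\sum_{|\alpha|=1}|F_{\alpha}|\leq Cw_{\lambda}|p_{\mu}|+|G|+\frac{2b}{N},\qquad\sum_{|\alpha|=j}|F_{\alpha}|\leq Cw_{\lambda}^{j}\quad(j\geq2).
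\]
By (\ref{eq:hoeffding}), (\ref{eq:w}), and the Cauchy-Schwarz inequality,
\[
\IE F^{*}(Y)^{2}\leq\frac{C}{K}\Big(s+\frac{1}{N}\Big)+\sum_{j=2}^{L+1}\Big(\frac{Cj}{K}\Big)^{j}\leq\frac{C}{K}\Big(s+\frac{1}{K}\Big).
\]
In the last step, we chose $C_{2}$ so large that $Cj/K\leq1/2$ throughout the sum. Consequently,
\[
\IE\|R\|_{F}^{2}\leq CM^{2}\Big(e^{-cL}+\frac{s+1/K}{nK}\Big).
\]
For large $C_{1}$, this is at most $\eta^{2}/8$ under either of the two conditions on $n$. Markov's inequality gives $\IP(\|R\|>\eta)\leq1/8$.

\subsubsection{The Condition $\hat{H}\geq H/2$}

Let $q\coloneqq p^{T}H^{-1}p$. By (\ref{eq:Hlower}), we have $\|H^{-1}\|\leq CN$, $\IE q\leq M$, and $q\leq CN|p|^{2}\leq CMN$. So
\[
\IE q^{2}\leq CM^{2}\min\{N,N^{2}s^{2}\}.
\]
Consider the matrix-valued quadratic polynomial $H^{-1/2}\mathsf{H}(p)H^{-1/2}$. Its squared Frobenius norm is at most $C(q^{2}+M)$. Each of its $M$ Taylor coefficients of order one has squared norm at most $C(Nq+1)$. Each of its at most $M^{2}$ coefficients of order two has squared norm at most $CN^{2}$. Applying (\ref{eq:hoeffding}) to every entry, we obtain
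\[
\IE\|H^{-1/2}\hat{H}H^{-1/2}-I\|_{F}^{2}\leq\frac{CM^{2}}{n}\Big(\min\{N,N^{2}s^{2}\}+\frac{N^{2}}{K^{2}}\Big).
\]
Under either condition on $n$, this is at most $1/32$. So $\hat{H}\geq H/2$ with probability at least $7/8$, which concludes the proof.

\subsection{\label{subsec:hard}Proof of Theorem \ref{thm:hard}}

We construct a model with two families of phases. The first family can be sampled easily and carries almost all the mass. The second encodes the solution of a hard problem, and an Ising model can suppress it only by revealing a bit of that solution.

The construction borrows three ideas. Splitting a witness into three shares which are checked in pairs comes from cryptography \cite{IKOS}. Using the two phases of a large subsystem as a single spin is standard in hardness proofs for sampling \cite{Sly,GKK24,RV}. Tradeoffs between sample size and running time were derived from $\mathsf{NP}$-hardness, for the learning of Boolean functions, in \cite{BKST}.

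\subsubsection{Hiding a Solution}

By the theorem of Valiant and Vazirani \cite{VV}, $\mathsf{NP}=\mathsf{RP}$ follows if the satisfying assignment of a uniquely satisfiable Boolean circuit can be found in randomised polynomial time. With one variable for each input and each gate, such a circuit becomes a system of quadratic equations over $\IF_{2}$ in $u_{1},\ldots,u_{k}$. The system has a unique solution and at most three variables in each equation. We add a variable $u_{0}$, replace each constant term $1$ by $u_{0}$, and add the equations $u_{i}(1+u_{0})=0$. The resulting system $q_{1}(u)=\cdots=q_{s}(u)=0$ has exactly two solutions, $0$ and $w$, where $w_{0}=1$. By repetition and relabelling, it suffices to compute the bit $w_{1}$ with probability at least $0.6$.

Write $u=u^{(1)}+u^{(2)}+u^{(3)}$ with three \emph{shares} $u^{(j)}\in\IF_{2}^{k+1}$, where $j$ is read modulo $3$. Add the polynomial
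\[
q_{0}\coloneqq u_{0}\,u_{0}^{(3)}+u_{1}.
\]
For $0\leq l\leq s$, let $D_{l}$ be the set of the at most four coordinates which occur in $q_{l}$. A quadratic monomial involves at most two shares. So we can write $q_{l}=\sum_{j=1}^{3}q_{l,j}(u^{(j)},u^{(j+1)})$, where $q_{l,j}$ depends only on the coordinates in $D_{l}$.

Let $z^{(j)}\coloneqq(u^{(j)},t^{(j)})$ with $t^{(j)}\in\IF_{2}^{s+1}$. Call a triple $(z^{(1)},z^{(2)},z^{(3)})$ \emph{admissible} if, for $j=1,2,3$,
\begin{equation}
t_{l}^{(j)}+t_{l}^{(j+1)}=q_{l,j}(u^{(j)},u^{(j+1)}),\qquad0\leq l\leq s.\label{eq:edge}
\end{equation}
For given shares, these equations are solvable if and only if all $q_{l}$ vanish. In that case, any one of the $t^{(j)}$ can be chosen freely and determines the other two. The admissible triples thus form two classes,
\[
T\coloneqq\{u=0\},\qquad T'\coloneqq\{u=w,\ u_{0}^{(3)}=w_{1}\},\qquad|T'|=|T|/2.
\]
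Let $\nu$ and $\nu'$ be the uniform measures on $T$ and $T'$. Define the bit $\chi_{j}$, a function of the pair $(z^{(j)},z^{(j+1)})$, by
\[
\chi_{1}\coloneqq1+u_{0}^{(1)}+u_{0}^{(2)},\qquad\chi_{2}\coloneqq\chi_{3}\coloneqq u_{0}^{(3)}.
\]
Under $\nu$, this pair is uniform on the solutions of (\ref{eq:edge}), and $\chi_{j}$ is a fair bit. Under $\nu'$, it is uniform on the solutions with $\chi_{j}=w_{1}$. Hence, for every function $F_{j}$ of the pair,
\begin{equation}
\IE_{\nu'}F_{j}=\IE_{\nu}[F_{j}\mid\chi_{j}=w_{1}].\label{eq:marginals}
\end{equation}

We now encode triples by spins. For each $l$ and $j$, consider the at most five bits $t_{l}^{(j)}$ and $u_{i}^{(j)}$, $i\in D_{l}$. For each possible value $v$ of these bits, let $e_{l,j,v}\in\{0,1\}$ indicate that they take this value. On arbitrary zero-one vectors $e$, define
\[
\Pi(e)\coloneqq\sum_{l,j}\Big(\sum_{v}e_{l,j,v}-1\Big)^{2}+\sum e_{l,j,v}\,e_{l',j',v'}.
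\]
The last sum runs over the pairs which assign different values to the same bit or which together violate an equation (\ref{eq:edge}). Then $\Pi$ vanishes on the encodings of $T\cup T'$ and is at least $1$ elsewhere. The function
\[
\Psi\coloneqq\mathbf{1}\{u_{0}^{(3)}=w_{1}\}-\mathbf{1}\{u_{0}^{(1)}+u_{0}^{(2)}=w_{1}\}
\]
equals $0$ on $T$ and $1$ on $T'$. We write it as a sum of four indicators $e_{0,3,v}$ minus $32$ products $e_{0,1,v}e_{0,2,v'}$. The quadratic polynomial $\Phi\coloneqq33\Pi+\Psi$ then vanishes on the encodings of $T$ and is at least $1$ elsewhere.

Introduce a spin $\sigma_{i}$ for each indicator $e_{i}$ and one further spin $\sigma_{0}$, and substitute $e_{i}=(1+\sigma_{0}\sigma_{i})/2$. Let $M$ be the number of spins, which is of order $s$. Up to an additive constant, $\Phi$ becomes a quadratic form in $\sigma$ whose coefficients have absolute sum at most $CM^{2}$. Let $\bar{\nu}$ be the uniform measure on the zeros of $\Phi$. Although $\Phi$ depends on $w_{1}$, the measure $\bar{\nu}$ can be sampled without knowing $w$, by choosing $\sigma_{0},u^{(1)},u^{(2)},t^{(1)}$ uniformly.

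\begin{lem}
\label{lem:decode}Let $\varepsilon_{1}\coloneqq9^{-20}$. Given the equations and the coefficients of an Ising model $\pi$ on $\{-1,1\}^{M}$ with $\TV(\pi,\bar{\nu})\leq\varepsilon_{1}$, the bit $w_{1}$ can be computed in polynomial time.
\end{lem}

\begin{proof}
On $\{\sigma_{0}=1\}$, write $\pi=\exp(F)/(2|T|)$. Then $F$ is a quadratic polynomial in the indicators, and we know it up to its constant term. Under $\nu$, each indicator depends on at most nine of the independent fair bits $u^{(1)},u^{(2)},t^{(1)}$. So $F$ is a real polynomial of degree at most $18$ in these bits. Theorem \ref{thm:bonami} and the Paley-Zygmund inequality give
\[
\nu\big(|F|\geq\|F\|_{2}/2\big)\geq\tfrac{9}{16}\,9^{-18}.
\]
On the other hand, $\IE_{\nu}|\exp(F)-1|\leq4\varepsilon_{1}$, so that $\nu(|F|>1)\leq8\varepsilon_{1}$. Hence $\|F\|_{2}\leq2$, and in particular $\IE_{\nu}F\geq-2$.

The encodings of $T'$ have measure zero under $\bar{\nu}$, which implies $\frac{1}{4}\IE_{\nu'}\exp(F)\leq\varepsilon_{1}$. By Jensen's inequality,
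\[
\IE_{\nu'}F\leq\ln(4\varepsilon_{1})<\IE_{\nu}F.
\]
Each monomial of $F$ involves at most two of the $z^{(j)}$. So we can group the monomials as $F=F_{1}+F_{2}+F_{3}$, where $F_{j}$ is a function of $(z^{(j)},z^{(j+1)})$. For $v\in\IF_{2}$, set $\Lambda_{v}\coloneqq\sum_{j}\IE_{\nu}[F_{j}\mid\chi_{j}=v]$. Then $\Lambda_{0}+\Lambda_{1}=2\IE_{\nu}F$, and $\Lambda_{w_{1}}=\IE_{\nu'}F$ by (\ref{eq:marginals}). Thus $\Lambda_{w_{1}}<\Lambda_{1+w_{1}}$.

The difference $\Lambda_{0}-\Lambda_{1}$ does not involve the constant term of $F$. It is a sum of polynomially many averages over a bounded number of fair bits, so its sign can be computed in polynomial time.
\end{proof}

\subsubsection{The Coupling Matrix}

We turn each of the $M$ spins into a group of voters. Fix an integer $k_{0}>(a+14)/\gamma$ and let $N$ be the least odd integer above $M^{k_{0}}$. We may assume that $M$ is large, and $o(1)$ refers to $M\to\infty$.

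Fix a rational $\beta\in(1,b)$. Let $\mu$ be the probability measure on $(0,\infty)$ with density proportional to $e^{-N\psi(r)}$, where $\psi(r)\coloneqq r^{2}/(2\beta)-\ln\cosh r$. On $[0,\infty)$, the function $\psi$ has a unique minimiser $r_{*}>0$, and $\psi(r)-\psi(r_{*})$ lies between two positive multiples of $(r-r_{*})^{2}$. Consequently, the mean $\bar{r}$ of $\mu$ tends to $r_{*}$. For $r\sim\mu$, the centred variable $\zeta\coloneqq r/\bar{r}-1$ satisfies
\begin{equation}
\IE\,e^{cN\zeta^{2}}\leq2,\qquad\text{and hence}\qquad\IE\,e^{y\zeta}\leq e^{Cy^{2}/N}\quad(y\in\IR).\label{eq:subgaussian}
\end{equation}
Let $V$ be the symmetric matrix with zero diagonal for which $\frac{1}{2}\sigma^{T}V\sigma+(M+3\ln N)\Phi(\sigma)$ is constant. Let $\nu_{V}$ be the Ising model proportional to $\exp(\frac{1}{2}\sigma^{T}V\sigma)$. Then
\begin{equation}
\TV(\nu_{V},\bar{\nu})\leq N^{-3},\qquad\omega\coloneqq1+\sum_{\lambda,\lambda'}|V_{\lambda,\lambda'}|\leq CM^{3}\ln N.\label{eq:V}
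\end{equation}
We define $J$ by
\[
J^{-1}\coloneqq\frac{1}{\beta}I-\frac{V}{N\bar{r}^{2}}.
\]
The Neumann series shows that the absolute row sums of $J-\beta I$ are $O(\omega/N)=o(1)$. Thus $J\in\mathcal{J}_{b}$.

Let $Q_{V}$ be the following distribution of votes. Draw $(\sigma,r)$ from $\nu_{V}\otimes\mu^{\otimes M}$, and then draw independent votes with mean $\tanh(\sigma_{\lambda}r_{\lambda})$ in group $\lambda$. The next lemma is the source of the order $N^{2}/K$.

\begin{lem}
\label{lem:close}For all $1\leq K\leq N$ and $\rho=K/N$, we have $\chi^{2}(\IP_{J}^{\rho}\,\|\,Q_{V}^{\rho})\leq CM^{2}\omega^{4}K/N^{2}$.
\end{lem}

\begin{proof}
All expectations refer to the construction of $Q_{V}$, followed by a poll $Y$. Let $\zeta_{\lambda}\coloneqq r_{\lambda}/\bar{r}-1$. By Proposition \ref{prop:inversion} with $h_{\lambda}=\sigma_{\lambda}r_{\lambda}$, the measure $\IP_{J}$ arises from the same construction if $(\sigma,r)$ is reweighted by $e^{\phi}/\IE e^{\phi}$, where
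\[
\phi\coloneqq\phi_{1}+\frac{1}{2}\sum_{\lambda,\lambda'}V_{\lambda,\lambda'}\sigma_{\lambda}\sigma_{\lambda'}\zeta_{\lambda}\zeta_{\lambda'},\qquad\phi_{1}\coloneqq\sum_{\lambda}\sigma_{\lambda}(V\sigma)_{\lambda}\zeta_{\lambda}.
\]
With $\zeta_{*}\coloneqq\max_{\lambda}|\zeta_{\lambda}|$, we have $|\phi_{1}|\leq\omega\zeta_{*}$ and $|\phi-\phi_{1}|\leq\omega\zeta_{*}^{2}$, and so $4|\phi|\leq1+8\omega^{2}\zeta_{*}^{2}$. By (\ref{eq:subgaussian}), $\IE e^{cN\zeta_{*}^{2}}\leq2M$. As $M\omega^{2}/N=o(1)$, we obtain
\[
\IE\,e^{4|\phi|}\leq C,\qquad\|\phi\|_{8}^{2}+\|\phi-\phi_{1}\|_{2}\leq CM\omega^{2}/N.
\]
Together with $|e^{\phi}-1-\phi|\leq\phi^{2}e^{|\phi|}$ and $\IE\phi_{1}=0$, this gives
\[
\|e^{\phi}/\IE e^{\phi}-1-\phi_{1}\|_{2}\leq CM\omega^{2}/N.
\]
The density of $\IP_{J}^{\rho}$ with respect to $Q_{V}^{\rho}$ is the conditional expectation of $e^{\phi}/\IE e^{\phi}$ given $Y$. Conditioning on $\sigma$ as well can only increase the $L^{2}$ norm. Hence
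\begin{equation}
\chi^{2}(\IP_{J}^{\rho}\,\|\,Q_{V}^{\rho})^{1/2}\leq\frac{CM\omega^{2}}{N}+\omega\max_{\lambda}\big\|\IE[\zeta_{\lambda}\mid Y,\sigma]\big\|_{2}.\label{eq:chi}
\end{equation}

Given $\sigma$, the groups are independent. The relative entropy between a vote with mean $\tanh r$ and one with mean $\tanh\bar{r}$ is at most $(r-\bar{r})^{2}/2$. So the mutual information between $r_{\lambda}$ and $(Y,\sigma)$ is at most $K\,\IE(r_{\lambda}-\bar{r})^{2}/2\leq CK/N$. By (\ref{eq:subgaussian}) and the Gibbs variational principle, $\IE[\zeta_{\lambda}\mid Y,\sigma]^{2}$ is at most $C/N$ times the relative entropy of the conditional law of $r_{\lambda}$ with respect to $\mu$. The mean of this relative entropy is the mutual information. Thus $\|\IE[\zeta_{\lambda}\mid Y,\sigma]\|_{2}^{2}\leq CK/N^{2}$, and the lemma follows from (\ref{eq:chi}).
\end{proof}

\subsubsection{The Reduction}

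Draw $\sigma\sim\bar{\nu}$. Independently, draw $x_{1},\ldots,x_{M}\in\{-1,1\}^{N}$ from the one-group Curie-Weiss model with coupling $\beta$, conditioned on a positive margin. Let $Q$ be the distribution of $(\sigma_{\lambda}x_{\lambda})_{\lambda}$. A margin takes only $N+1$ values, so $Q$ and its polls can be sampled in polynomial time, with exponentially small error and without knowing $w$.

By Proposition \ref{prop:inversion}, $x_{\lambda}$ can also be generated by drawing $r\sim\mu$, drawing independent votes with mean $\tanh r$, and reversing all of them if their margin is negative. By (\ref{eq:subgaussian}) and Hoeffding's inequality, a reversal has probability at most $Ce^{-cN}$. With (\ref{eq:V}), this gives
\[
\TV(Q,Q_{V})\leq N^{-3}+CMe^{-cN}=o(1/n).
\]
By Lemma \ref{lem:close} and the choice of $k_{0}$,
\[
n\,\chi^{2}(\IP_{J}^{\rho}\,\|\,Q_{V}^{\rho})=O\big(M^{a+14}N^{-\gamma}\ln^{4}N\big)=o(1).
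\]
So $n$ polls from $Q$ and $n$ polls from $\IP_{J}$ are at total variation distance $o(1)$. Lemma \ref{lem:close} with $K=N$ also shows that $\TV(\IP_{J},Q)=o(1)$.

Set $\varepsilon_{0}\coloneqq\varepsilon_{1}/40$, and run the supposed estimator on $n$ polls from $Q$. With probability at least $3/4-o(1)$, it returns an Ising model $\hat{P}$ with $\TV(\hat{P},Q)\leq2\varepsilon_{0}$. Since $N$ is odd, every configuration has a unique representation $(\sigma_{\lambda}x_{\lambda})_{\lambda}$ in which all $x_{\lambda}$ have positive margin. The conditional law $\hat{P}(\cdot\mid x)$ of $\sigma$ is an Ising model on $M$ spins, whose coefficients are signed sums of those of $\hat{P}$. Under $Q$, the conditional law of $\sigma$ is $\bar{\nu}$. Therefore,
\[
\IE_{x\sim Q}\,\TV\big(\hat{P}(\cdot\mid x),\bar{\nu}\big)\leq2\,\TV(\hat{P},Q)\leq\varepsilon_{1}/10.
\]
We draw a fresh $x$ and apply Lemma \ref{lem:decode} to $\hat{P}(\cdot\mid x)$. By Markov's inequality, this yields $w_{1}$ with probability at least $0.9\cdot3/4-o(1)>0.6$. Both $N$ and $n$ are polynomial in $M$, so the whole procedure runs in polynomial time. Hence $\mathsf{NP}=\mathsf{RP}$.

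\appendix
\section*{Appendix}
\section{Auxiliary Results}

The following lemma is an instance of the self-bounding argument of Maurer \cite{Mau}.

\begin{lem}
\label{lem:selfbounding}Let $\zeta$ have independent coordinates with values in $[-1,1]$, and let $G\coloneqq|v+W\zeta|^{2}$ for a vector $v$ and a matrix $W$. If $s\geq0$ and $16s\|W\|^{2}\leq1$, then $\IE\,e^{sG}\leq e^{2s\IE G}$.
\end{lem}

\begin{proof}
Let $G_{i}$ be the minimum of $G$ over $\zeta_{i}\in[-1,1]$. By convexity,
\[
\sum_{i}(G-G_{i})^{2}\leq4|\nabla G|^{2}\leq16\|W\|^{2}G.
\]
The modified logarithmic Sobolev inequality \cite[Theorem 6.6]{BLM} gives
\[
s\,\IE[Ge^{sG}]-\IE e^{sG}\ln\IE e^{sG}\leq\frac{s^{2}}{2}\,\IE\Big[e^{sG}\sum_{i}(G-G_{i})^{2}\Big].
\]
For $\psi(s)\coloneqq\ln\IE e^{sG}$, it follows that $(\psi/s)'\leq8\|W\|^{2}\psi'$. Integration yields $(1-8s\|W\|^{2})\psi(s)\leq s\IE G$.
\end{proof}

\begin{thm}[Decoupling]
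\label{thm:decoupling}Let $\zeta$ have independent, bounded, centred coordinates, let $\zeta'$ be an independent copy, and let $W$ have zero diagonal. Then $\IE\,\varphi(\zeta^{T}W\zeta)\leq\IE\,\varphi(4\zeta'^{T}W\zeta)$ for every convex $\varphi$.
\end{thm}

\begin{proof}
See Theorem 6.1.1 in \cite{Ver}.
\end{proof}

\begin{thm}[Bonami]
\label{thm:bonami}If $F$ is a real polynomial of degree at most $k$ in independent fair bits, then $\|F\|_{q}\leq(q-1)^{k/2}\|F\|_{2}$ for all $q\geq2$.
\end{thm}

\begin{proof}
See Theorem 9.21 in \cite{OD}.
\end{proof}

\begin{thm}[Brascamp-Lieb]
\label{thm:BL}Let $h$ have an even density $e^{-\varphi}$ on $\IR^{M}$ with $\nabla^{2}\varphi\geq\alpha I$ for some $\alpha>0$. Then $\IE\,h_{\lambda}^{4}\leq3/\alpha^{2}$ for every $\lambda$.
\end{thm}

\begin{proof}
See Theorem 5.1 in \cite{BL}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BFGT} M. Ballesteros, G. Franco Cordova, F. Guillen, and G. Toth. Reconstructing the probability measure of a multi-group Curie-Weiss model with interacting groups. arXiv:2607.21662, 2026.
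\bibitem{BMST} M. Ballesteros, R. H. Mena, A. Siri-J\'egousse, and G. Toth. Reconstruction of the probability measure and the coupling parameters in a Curie-Weiss model. arXiv:2505.21778, 2025.
\bibitem{BNT1} M. Ballesteros, I. Naumkin, and G. Toth. Approximation techniques for the reconstruction of the probability measure and the coupling parameters in a Curie-Weiss model for large populations. arXiv:2507.17073, 2025.
\bibitem{BNT2} M. Ballesteros, I. Naumkin, and G. Toth. Reconstructing the probability measure of a Curie-Weiss model observing the realisations of a subset of spins. arXiv:2508.03452, 2025.
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.
\bibitem{BRS} Q. Berthet, P. Rigollet, and P. Srivastava. Exact recovery in the Ising blockmodel. \emph{Ann. Statist.} 47, 2019.
\bibitem{BKST} G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. \emph{FOCS}, 2025.
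\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{BGS} G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. \emph{NeurIPS}, 2014.
\bibitem{BD} W. A. Brock and S. N. Durlauf. Discrete choice with social interactions. \emph{Rev. Econom. Stud.} 68, 2001.
\bibitem{CG} P. Contucci and S. Ghirlanda. Modeling society with statistical mechanics: an application to cultural contact and immigration. \emph{Quality \& Quantity} 41, 2007.
\bibitem{DDDK} Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. \emph{STOC}, 2021.
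\bibitem{DKY} C. Daskalakis, V. Kandiros, and R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008, 2025.
\bibitem{DMR} L. Devroye, A. Mehrabian, and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} 14, 2020.
\bibitem{FV} M. Fedele and C. Vernia. Inverse problem for multi-species mean field models in the low temperature phase. arXiv:1701.04040, 2017.
\bibitem{FVC} M. Fedele, C. Vernia, and P. Contucci. Inverse problem robustness for multi-species mean field spin models. \emph{J. Phys. A} 46, 2013.
\bibitem{GKK24} A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. \emph{RANDOM}, 2024.
\bibitem{GKK19} S. Goel, D. M. Kane, and A. R. Klivans. Learning Ising models with independent failures. \emph{COLT}, 2019.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai. Zero-knowledge from secure multiparty computation. \emph{STOC}, 2007.
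\bibitem{KT} W. Kirsch and G. Toth. Optimal weights in a two-tier voting system with mean-field voters. Preprint, 2021.
\bibitem{LP} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.
\bibitem{LW} P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 2012.
\bibitem{Mau} A. Maurer. Concentration inequalities for functions of independent variables. \emph{Random Structures Algorithms} 29, 2006.
\bibitem{Mon} A. Montanari. Computational implications of reducing data to sufficient statistics. \emph{Electron. J. Stat.} 9, 2015.
\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.} 19, 2009.
\bibitem{NB} H. C. Nguyen and J. Berg. Mean-field theory for the inverse Ising problem at low temperatures. \emph{Phys. Rev. Lett.} 109, 2012.
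\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{PJL} A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. \emph{IEEE Trans. Inform. Theory} 70, 2024.
\bibitem{RV} A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.
\bibitem{Sly} A. Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\bibitem{VV} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.} 47, 1986.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zhou} S. Zhou. Sparse Hanson-Wright inequalities for subgaussian quadratic forms. \emph{Bernoulli} 25, 2019.
\end{thebibliography}

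\end{document}
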